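\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.0cm]{geometry}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{Remark}{Remark}

\title{The noise-free sign problem has boundedly many solutions\\ at every fixed sampling rate above Nyquist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vector ${\bf F}\in\R^N$ whose discrete Fourier transform is supported on $\tau+1$ given consecutive indices is determined by $|{\bf F}|$, up to a global sign, when $N>2\tau$. We study this sign problem at lower sampling rates. If $\tau+1\le(1-\delta)N$, we prove that for every vector of exact magnitudes the number of solutions is bounded in terms of $\delta$ alone. The reason is that boundedly many suitably placed signs determine all the others. For fixed $\delta$, all solutions can be found with $O(N^2)$ linear programs and polynomially many further operations in exact real arithmetic. Both results hold whenever each sample is confined to a list of at most $\ell$ complex values, with constants that also depend on $\ell$. The lists may vary arbitrarily from sample to sample. The bound on the number of solutions also holds for bounded band-limited functions sampled uniformly at any fixed rate above the Nyquist rate. Our constants are doubly exponential in a power of $\ell/\delta$, and growth exponential in $1/\delta$ is unavoidable.
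\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal given only the modulus of its Fourier transform. In one dimension a support constraint does not make the answer unique. A signal of length $\tau+1$ may share its Fourier modulus with exponentially many others, however finely the modulus is sampled \cite{BP}. Leshem, Raz, Jaffe and Nadler \cite{LRJN} singled out the case of a real-valued transform, which they called the \emph{sign problem}. It occurs as an intermediate step in several phase retrieval schemes, among them the imaging of separated objects \cite{Leshem}.

It is proved in \cite{LRJN} that $N>2\tau$ equispaced magnitudes determine the signal up to sign. Thakur \cite{Thakur} had earlier shown that twice the Nyquist rate suffices for real band-limited functions, and that uniqueness can fail at lower rates; see also \cite{ADGT}. The proofs in \cite{LRJN,Thakur} recover the square of the unknown function by interpolation. For $\tau+1<N\le2\tau$ the square is aliased, and this argument gives neither a bound on the ambiguity nor an algorithm. At $N=\tau+1$ all $2^N$ sign patterns are admissible. It is thus natural to ask how many solutions there can be between these two rates, and whether they can be found.

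We show that any fixed amount of oversampling reduces the ambiguity to a number of solutions that depends neither on $N$ nor on the signal. Assume that $\tau+1\le(1-\delta)N$ and that the magnitudes are known exactly. Theorem \ref{thm:sign} in Section \ref{sec:number} states that there is a set of at most $n(\delta)$ indices, which we call \emph{seeds}, whose signs determine the solution. Theorem \ref{thm:lists} allows the pairs $\{\pm|F_j|\}$ to be replaced by arbitrary lists of bounded size. Theorem \ref{thm:cont} gives the corresponding count for bounded band-limited functions on the line. The seeds are constructed in Section \ref{sec:seeds}.

Section \ref{sec:algo} turns the construction into an algorithm. The authors of \cite{LRJN} report that the linear programming relaxation of Mangasarian and Recht \cite{MR} did not recover their sign patterns. We prove that once the signs at the seeds are fixed, repeated use of this relaxation to exclude single values always completes the reconstruction or detects that the choice was wrong. Section \ref{sec:apps} gives consequences for holography and for the two-dimensional sign problem.

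Two other lines of work are close to ours. The first starts with a theorem of Szeg\H{o} \cite{Szego}. In the form given by Helson and by Borichev, Sodin and Weiss \cite{BSW}, it says that a sequence with a spectral gap and with values in a fixed finite alphabet is periodic, with a period depending only on the alphabet and the spectrum. This covers the sign problem with constant magnitudes. The proof predicts each value from a block of its predecessors and then rounds. For general magnitudes the prediction error is governed by the large samples, so rounding fails at the small ones, and this can happen on arbitrarily many scales. Our Lemma \ref{lem:spread} is a descendant of Szeg\H{o}'s argument. Most of our work goes into crossing the scales at which it fails.

The second line is list recovery of Reed--Solomon codes. The sign problem is an instance over $\C$, with lists of size two and no errors. The condition $N>2\tau$ is the limit of the Guruswami--Sudan algorithm \cite{GS} for such lists. Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ} recently list decoded Reed--Solomon codes over large prime fields up to capacity; see also \cite{Jer,HKS}. The paper \cite{Jer} treats list recovery too, and notes that the interpolation step does not depend on the field. The list size in \cite{BCPZZ} is $N^{O(1)}$, with an exponent that depends on the gap to capacity. We therefore make no claim of novelty for a polynomial bound. Lists of constant size near capacity are known for random evaluation points and for modified codes \cite{KR}; for limitations see \cite{AGG}. Here the points are prescribed and equispaced, and the bound is independent of $N$. To our knowledge this is new. The corresponding statement over prime fields is false (Remark \ref{rem:fields}), and our proof is analytic.

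\section{Problem Setup}

\textit{Notation.} We write $\ii=\sqrt{-1}$, and $|J|$ for the length of an interval or the size of a finite set. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\textit{Measurements.} As in \cite{LRJN}, a signal ${\bf f}\in\C^N$ and its spectrum ${\bf F}\in\C^N$ are related by
\[
F_j=\sum_{r=0}^{N-1}f(r)e^{-\ii\omega_jr},\qquad \omega_j=2\pi j/N,\quad j=0,\ldots,N-1 .
\]
We fix $\delta\in(0,1)$ and make the following assumption.
\begin{itemize}
\item[A1] \textit{Compact support and oversampling.} The signal $\bf f$ vanishes outside a known set $CS$ of $\tau+1$ consecutive indices modulo $N$, where $\tau+1\le(1-\delta)N$.
\end{itemize}

\textit{The sign problem.} Given the exact values $|F_j|$, we look for all real vectors with these magnitudes that satisfy A1. In \cite{LRJN} the set $CS$ is $\{-\tau/2,\ldots,\tau/2\}$. Some of the magnitudes may vanish.

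\textit{The list problem.} Our arguments use only the following weaker information, for an integer $\ell\ge2$.
\begin{itemize}
\item[A2] \textit{Short lists.} For each $j$ we have $F_j\in Z_j$, where $Z_j\subset\C$ is a known set with $1\le|Z_j|\le\ell$.
\end{itemize}
A \emph{solution} is a vector that satisfies A1 and A2. No bound is imposed on the size or the separation of the elements of $Z_j$.

\section{The Number of Solutions}\label{sec:number}

With a sufficiently large absolute constant $C_0$, put
\[
n(\delta,\ell)=\exp\big((\ell/\delta)^{C_0}\big),\qquad n(\delta)=n(\delta,2).
\]
The proofs of the results below are collected in the appendix.

\begin{theorem}\label{thm:sign}
Assume A1. For every vector of magnitudes there is a set $G$ of at most $n(\delta)$ indices such that two solutions of the sign problem that agree on $G$ are equal. In particular, there are at most $2^{n(\delta)}$ solutions.
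\end{theorem}

This is the case $Z_j=\{\pm|F_j|\}$ of the next result.

\begin{theorem}\label{thm:lists}
Assume A1 and A2. There is a set $G$ of at most $n(\delta,\ell)$ indices, depending on the lists, such that two solutions that agree on $G$ are equal. In particular, there are at most $\ell^{n(\delta,\ell)}$ solutions.
\end{theorem}

On the line there is a continuum of sign patterns, so even finiteness is not evident.

\begin{theorem}\label{thm:cont}
Let $Z_j\subset\C$, $j\in\Z$, be sets of at most $\ell$ elements. At most $\ell^{n(\delta,\ell)}$ entire functions $g$ of exponential type at most $\pi(1-\delta)$ are bounded on $\R$ and satisfy $g(j)\in Z_j$ for all $j\in\Z$.
\end{theorem}

\begin{Remark}\label{rem:lower}
The number of solutions can be exponential in $1/\delta$. Let $b<1/\delta$ be odd and let $N$ be a large multiple of $b$. Every $b$-periodic vector of signs has its discrete Fourier transform supported in $\{-\tau/2,\ldots,\tau/2\}$, where $\tau=(1-1/b)N$. Then A1 holds, and the magnitudes $|F_j|=1$ admit at least $2^b$ solutions.
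\end{Remark}

\begin{Remark}\label{rem:fields}
Let $q$ be a large prime and $N=\lfloor3q/4\rfloor$. Over $\mathbb F_q$, each polynomial $(x-a)^{(q-1)/2}$ with $N<a\le q$ takes only the values $\pm1$ at $1,\ldots,N$. These polynomials have degree about $2N/3$, and there are at least $N/3$ of them. So no bound independent of $N$ holds for the analogous problem over prime fields.
\end{Remark}

\section{Construction of the seeds}\label{sec:seeds}

A change of variables reduces the theorems to a statement about polynomials on the real line. In this section $T\subset\R$ is a finite set of \emph{nodes}, any two of which are at distance at least $1$, and $1\le k<|T|$. Each node $t$ carries a finite set $D_t$ of positive numbers, its \emph{levels}. In the applications the levels are the distances between the elements of a list.

\subsection{States and redundant nodes}\label{sec:states}

For $w:T\to[0,\infty)$, let $B(w)$ be the set of real polynomials $H$ of degree less than $k$ with $|H|\le w$ on $T$. The \emph{envelope} of $w$ is
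\[
E(z)=\max_{H\in B(w)}\max\big(|\operatorname{Re}H(z)|,|\operatorname{Im}H(z)|\big),\qquad z\in\C .
\]
It is continuous, it can be evaluated by two linear programs, and $E(z)\le\max_{H\in B(w)}|H(z)|\le\sqrt2E(z)$. We call $w$ a \emph{state} if
\[
w(t)\in D_t\cup\{0\}\quad\text{and}\quad E(t)=w(t)\qquad\text{for all }t\in T .
\]
A state describes uncertainties in the samples, none of which can be reduced by using the others. To check that $E(t)=w(t)$, it suffices to find a \emph{complex} polynomial of degree less than $k$ with $|H|\le w$ on $T$ and $|H(t)|=w(t)$. Indeed, we can multiply it by a unimodular constant and take the real parts of its coefficients.

The zero function is a state, and the pointwise maximum of two states is a state. Hence for each $G\subset T$ there is a largest state $w_G$ that vanishes on $G$. It decreases when $G$ grows. Our goal is a small set $G$ with $w_G=0$.

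A nonzero state $w$ has at most $k-1$ zeros. We attach to it a set $A$ of $k$ nodes, with complement $S=T\setminus A$ and Lagrange polynomials $L_a$, $a\in A$, such that
\begin{equation}\label{eq:swap}
w(s)>0\quad\text{and}\quad w(a)|L_a(s)|\le2w(s)\qquad\text{for all }a\in A,\ s\in S .
\end{equation}
To find $A$, start with the $k$ nodes of smallest weight, and exchange $a$ and $s$ whenever \eqref{eq:swap} fails, making all choices by a fixed rule. Each exchange more than doubles
\begin{equation}\label{eq:vol}
\prod_{a,b\in A,\ a<b}(b-a)\cdot\prod_{s\in S}w(s),
\end{equation}
so the process stops. This is the usual construction of approximate weighted Fekete points, or of a submatrix of nearly maximal volume \cite{ST,GT}. By \eqref{eq:swap}, $\frac12w(a)L_a\in B(w)$. In particular $E>0$ off the real line. We call the nodes of $S$ \emph{redundant}.

\begin{lemma}\label{lem:env}
Let $w$ be a nonzero state, $\Phi(z)=\prod_{a\in A}(z-a)$ and $\beta=E/|\Phi|$.
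\begin{itemize}
\item[(a)] If $\operatorname{Im}z\ge1$ and $\operatorname{Im}\zeta\ge1$, then $|\log\beta(z)-\log\beta(\zeta)|\le C\log(2+|z-\bar\zeta|)$.
\item[(b)] $w(t)\le CE(t+\ii)$ for every $t\in T$.
\item[(c)] For every bounded interval $J$, all $s\in S\cap J$, with at most one exception, satisfy $E(s+\ii)\le C(1+|J|)w(s)$.
\end{itemize}
\end{lemma}

\subsection{Comparing two states}

Let $\chi_t$ be Lebesgue measure on $[t-\frac12,t+\frac12]$. For a nonzero state $w$ put
\[
\sigma=\sum_{s\in S}\chi_s,\qquad \mu=\sum_{t\in T}\big|\{h\in D_t:h\le w(t)\}\big|\,\chi_t .
\]
These measures count the redundant nodes and the levels that are still available. Now let $w'\le w$ be another nonzero state, and mark all its objects by a prime. Define
\[
\rho=\sum_{t:\ w'(t)<w(t)}\chi_t,\qquad u(x)=\log\frac{E(x+\ii)}{E'(x+\ii)}\quad(x\in\R).
\]
The measures $\sigma,\sigma',\rho$ have densities at most $1$. We have $\mu-\mu'\ge\rho$ and $u\ge0$. Both $\rho$ and $u$ increase when $w'$ decreases.

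The next lemma says that redundant nodes can leave an interval only to the extent that weights in it are lowered.

\begin{lemma}\label{lem:mono}
The signed measure $\nu=\sigma'-\sigma+\rho$ satisfies $\nu(J)\ge-C(1+|J|)^{2/3}$ for every bounded interval $J$.
\end{lemma}

Up to logarithmic errors, $u$ is the potential $V(z)=\int\log|z-t|\,d(\sigma'-\sigma)(t)$. This places us in the setting of constrained equilibrium measures \cite{Rakh}. It is essential that the errors below do not depend on $|T|$.

\begin{lemma}\label{lem:pot}
Let $x_0\in\R$ and $v=V-V(x_0)+u(x_0)$.
\begin{itemize}
\item[(a)] $|u(x)-v(x)|\le C\log(2+|x-x_0|)$ for $x\in\R$, and $v(z)\ge-C\log(2+|z-x_0|)$ for $z\in\C$.
\item[(b)] $u(x)\le C(u(x_0)+|x-x_0|+1)$ for $x\in\R$.
\item[(c)] For $r\ge2$,
\[
\frac cr\int_{x_0-r}^{x_0+r}u\,dx\le u(x_0)+\int_0^r(\sigma'-\sigma)([x_0-s,x_0+s])\,\frac{ds}s+C\log r .
\]
\item[(d)] If $u>C\log(2+|J|)$ throughout an interval $J$, then $\rho(J)\ge\sigma(J)-2$.
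\end{itemize}
\end{lemma}

\subsection{Windows}

Let $\varphi={\bf 1}_{[0,1]}*{\bf 1}_{[0,1]}*{\bf 1}_{[0,1]}$ be the quadratic B-spline. It is unimodal, with support $[0,3]$ and integral $1$. On its support, $c\operatorname{dist}(x,\{0,3\})^2\le\varphi(x)\le1$, and $\varphi\ge\frac12$ on $[1,2]$. A \emph{window} of scale $M$ is an interval $W=[x_0,x_0+3M]$. For a measure $\alpha$ we write
\[
\varphi_W(x)=\frac1M\varphi\Big(\frac{x-x_0}M\Big),\qquad \av{\alpha}{W}=\int\varphi_W\,d\alpha .
\]
The \emph{children} of $W$ are the windows $W^{(j)}=[x_0+jM/2,\,x_0+(j+3)M/2]$, $0\le j\le3$. The refinement equation of the spline reads
\begin{equation}\label{eq:refine}
\varphi_W=\sum_{j=0}^3\frac18\binom3j\varphi_{W^{(j)}} .
\end{equation}
A \emph{random child} is chosen with the probabilities in \eqref{eq:refine}. The descendants of generation $g$ are all the windows of scale $2^{-g}M$ inside $W$ whose endpoints lie in $x_0+2^{-g}M\Z$. Each is reached with probability at least $8^{-g}$.

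\begin{lemma}\label{lem:leak}
There is an absolute constant $a_0\in(0,\frac12)$ with the following property. Let $W=[x_0,x_0+3M]$ with $M\ge2$, and let $W^\circ=x_0+M[2a_0,3-2a_0]$. Then $\Lambda(W)=\av{\sigma-\sigma'}{W}$ satisfies
\begin{align}
\Lambda(W)&\le\av{\rho}{W}+CM^{-1/3},\label{eq:leak1}\\
\Lambda(W)&\le CM^{-2}\int_{W^\circ}u\,dx+CM^{-1}\log M.\label{eq:leak2}
\end{align}
\end{lemma}

Our main technical result is that boundedly many seeds make the redundant nodes sparse in a given window, whatever its scale.

\begin{proposition}\label{prop:main}
There is an absolute constant $p_0$ with the following property. Let $W_*$ be a window, and let $T_*$ be the set of nodes within distance $\frac12$ of it. Suppose that $|D_t|\le m$ for all $t\in T_*$, where $m\ge1$, and let $p\ge\max(m,p_0)$. Then there is $G\subset T_*$ with $|G|\le\exp(p^{87})$ such that either $w_G=0$, or the measure $\sigma$ of $w_G$ satisfies
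\[
\av{\sigma}{W_*}\le(m+1)/p .
\]
\end{proposition}

There are always $|T|-k$ redundant nodes. With oversampling, the second alternative is therefore impossible for a suitable large window.

\subsection{The induction}\label{sec:induction}

We work under the hypotheses of Proposition \ref{prop:main}. From now on a window is $W_*$ or one of its descendants. For $\lambda\ge1$, the \emph{surplus} of a nonzero state in $W$ is
\[
X(W)=X_\lambda(W)=\lambda\av{\sigma}{W}-\av{\mu}{W}-1 .
\]
Starting from $G$, we say that \emph{$n$ seeds achieve} a property if there is $G'\supset G$, obtained by adding at most $n$ nodes of $T_*$, such that $w_{G'}$ is zero or has the property. We prove the following statement by increasing $\lambda$ in small steps.
\begin{itemize}
\item[] $\mathcal Q(\lambda,n)$: starting from any $G$, and for any window $W$, $n$ seeds achieve $X_\lambda(W)\le0$.
\end{itemize}
For one step, fix $\lambda\in[1,p]$ and a nonzero initial state $w=w_G$. Primes refer to a later nonzero state. Since $X'(W)=X(W)-\lambda\Lambda(W)+\av{\mu-\mu'}{W}$,
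\begin{equation}\label{eq:balance}
X'(W)\le0\quad\Longrightarrow\quad\lambda\Lambda(W)\ge X(W)+\av{\rho}{W}.
\end{equation}
We use the parameters
\[
\varepsilon=p^{-2},\qquad\kappa=p^{-5},\qquad\eta=\kappa^2,\qquad\theta=\kappa^{17},\qquad M_0=\theta^{-7},
\]
and we let $K$ be the least integer with $2^K\ge16\kappa^{-2}$. The \emph{depth} of a pair $(t,h)$ with $h\in D_t$ is $\log(E(t+\ii)/h)$. A window $W$ of scale $M$ is called
\begin{itemize}
\item \emph{thick} if $\sigma(I)\ge|I|/(12p)$ for every interval $I\subset W$ with $|I|\ge\kappa^2M$;
\item \emph{quiet} if at most $\eta M$ pairs $(t,h)$ with $t\in W$ have depth in $[\eta M,M]$;
\item \emph{dented} if $\max_Wu\ge\kappa M$.
\end{itemize}
The first two properties depend only on the initial state. The third persists when seeds are added.

The next lemma turns a very small loss of levels into a dent of fixed size. Each lost level raises the surplus, so that more redundant nodes must leave the window. As long as there is no dent, their departure costs many more levels.

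\begin{lemma}\label{lem:amp}
Let $W$ be thick, of scale $M\ge M_0/2$. If $X'(W)\le0$ and $\av{\rho}{W}\ge\max(\theta,-2X(W))$, then $W$ is dented.
\end{lemma}

A dent passes from a child to a quiet parent without any further seeds.

\begin{lemma}\label{lem:spread}
Let $W$ be thick, of scale $M\ge M_0$, and suppose that $\max_Wu\ge\kappa M/2$.
\begin{itemize}
\item[(a)] $\av{\rho}{W}\ge\kappa^4$.
\item[(b)] If $W$ is quiet, then $W$ is dented.
\end{itemize}
\end{lemma}

A pair can disturb quietness on only $O(\log p)$ scales. So along a well chosen chain of nested windows, however long, only boundedly many windows are not quiet. We create a dent at the bottom of such a chain and carry it to the top.

\begin{lemma}\label{lem:progress}
Assume $\mathcal Q(\lambda,n)$. If $W$ has scale greater than $M_0$ and $X(W)\ge-\theta/4$, then $p^{600}(n+1)$ seeds achieve $\av{\rho}{W}\ge\theta$.
\end{lemma}

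\section{Sign reconstruction}\label{sec:algo}

The \emph{relaxation} of a system of lists consists of the linear constraints
\begin{equation}\label{eq:relax}
f(r)=0\quad(r\notin CS),\qquad F_j\in\operatorname{conv}Z_j\quad(0\le j<N).
\end{equation}
For the sign problem this is the relaxation of the signs to the cube $[-1,1]^N$, as in \cite{MR}. To \emph{prune} the lists, we delete a value $\zeta$ from $Z_j$ whenever \eqref{eq:relax} has no solution with $F_j=\zeta$. We repeat this with the current lists until nothing changes. In integer programming this procedure is known as probing \cite{Sav}. The complete method is given in Table \ref{tab:algo}.

\begin{table}[h]
\begin{center}
\begin{tabular}{l}
\hline
{\bf Algorithm} Seeded reconstruction\\ \hline\hline
{\bf Input:} $CS$, $\delta$, and the lists $Z_j$ (for the sign problem, $Z_j=\{\pm|F_j|\}$).\\
1: Construct the seed set $G$ of Theorem \ref{thm:lists}.\\
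2: For each choice of values $\zeta_j\in Z_j$, $j\in G$:\\
\qquad a: Start from the input lists, and replace $Z_j$ by $\{\zeta_j\}$ for $j\in G$.\\
\qquad b: Prune the lists.\\
\qquad c: If no list is empty, each has one element. Record the vector they form.\\
{\bf Output:} The recorded vectors.\\
\hline
\end{tabular}
\end{center}
\caption{Reconstruction of all solutions.}
\label{tab:algo}
\end{table}

\begin{theorem}\label{thm:algo}
Assume A1 and A2. The algorithm in Table \ref{tab:algo} outputs exactly the set of solutions. It solves at most $C(\delta,\ell)N^2$ linear programs, each with $O(\ell N)$ variables and constraints. It performs at most $C(\delta,\ell)N^{C}$ further exact operations on real numbers (arithmetic, comparisons and elementary functions). Here the exponent $C$ is absolute, and $C(\delta,\ell)\le\exp\exp((\ell/\delta)^C)$.
\end{theorem}

\section{Phase retrieval applications}\label{sec:apps}

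\subsection{Two intensities and a known reference}

A complex signal of length $\tau+1$ has $2(\tau+1)$ real parameters. Slightly more intensities than that determine every signal up to a bounded list, even if the reference is weak.

\begin{corollary}\label{cor:holo}
Let ${\bf R}\in\C^N$ be known, with no zero entry. At most $2^{n(\delta)}$ vectors ${\bf F}\in\C^N$ that satisfy A1 have given exact values of $|{\bf F}|$ and $|{\bf F}+{\bf R}|$. The algorithm in Table \ref{tab:algo} finds all of them.
\end{corollary}

\subsection{The two-dimensional sign problem}

The imaging scheme of \cite{Leshem} leads to a sign problem for arrays.

\begin{corollary}\label{cor:2d}
Let $\tau+1\le(1-\delta)N$. Consider the real $N\times N$ arrays with given magnitudes whose two-dimensional discrete Fourier transform is supported in $CS\times CS$. Their number is bounded in terms of $\delta$ alone.
\end{corollary}

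\subsection{One additional unsigned sample}

\begin{corollary}\label{cor:extra}
Let $g$ be real and bounded on $\R$, and entire of exponential type less than $\pi$. Fix $\delta$ such that its type is at most $\pi(1-\delta)$. For all real $x$ outside a discrete set that depends on $g$ and $\delta$, the values $|g(j)|$, $j\in\Z$, and $|g(x)|$ determine $g$ up to sign among the real bounded functions of type at most $\pi(1-\delta)$.
\end{corollary}

\section{Discussion}

Twofold oversampling is needed to make the solution of the sign problem unique for all signals. We have shown that any fixed oversampling is enough to leave boundedly many solutions and to compute them.

Our bound on the number of seeds is far too large for practical use, and we have not tested the algorithm numerically. By Remark \ref{rem:lower}, about $1/\delta$ seeds can be necessary. We do not know whether a number polynomial in $1/\delta$ always suffices.

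All the results concern exact data. Under additive noise no such bound can be expected for all signals, because the signs of many well separated bumps can be flipped independently with little effect on the magnitudes. The proof also uses that every list contains the true value and that the nodes are separated. We leave open the case in which a fraction of the lists is wrong, and the case of arbitrary real nodes.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proofs for Section \ref{sec:seeds}}

\begin{proof}[\bf Proof of Lemma \ref{lem:env}]
Put $\Phi_a(z)=\Phi(z)/(z-a)$ and $b_a=w(a)/|\Phi_a(a)|$. For $H\in B(w)$ we have
\[
g(z):=\frac{H(z)}{\Phi(z)}=\sum_{a\in A}\frac{r_a}{z-a},\qquad|r_a|\le b_a .
\]
Since $\frac12w(a)L_a\in B(w)$, we also have $b_a\le C|\zeta-a|\beta(\zeta)$ for every $\zeta\notin A$. Let $z,\zeta_1,\zeta_2$ be at distance at least $1$ from $A$, with $|\zeta_1-\zeta_2|\ge1$. Newton's interpolation formula gives
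\[
g(z)=g(\zeta_1)+(z-\zeta_1)\frac{g(\zeta_2)-g(\zeta_1)}{\zeta_2-\zeta_1}+(z-\zeta_1)(z-\zeta_2)\sum_{a\in A}\frac{r_a}{(z-a)(\zeta_1-a)(\zeta_2-a)} .
\]
The last sum has modulus at most $C\beta(\zeta_1)\sum_a|z-a|^{-1}|\zeta_2-a|^{-1}\le C\beta(\zeta_1)$, by the Cauchy--Schwarz inequality and the separation of the nodes. Hence
\begin{equation}\label{eq:newton}
\beta(z)\le C(1+|z-\zeta_1|)(1+|z-\zeta_2|)\max\big(\beta(\zeta_1),\beta(\zeta_2)\big).
\end{equation}

For (a), take $\zeta_1=\zeta$ and $\zeta_2=\bar\zeta$, use $\beta(\bar\zeta)=\beta(\zeta)$, and then exchange $z$ and $\zeta$.

For $s\in S$, separation gives $1\le|\Phi(s+\ii)/\Phi(s)|\le C$. Also $w(s)=E(s)=\beta(s)|\Phi(s)|$, because $w$ is a state. Now \eqref{eq:newton} with $z=s$ and $\zeta_{1,2}=s\pm\ii$ proves (b) on $S$. For $a\in A$ we have $w(a)\le w(a)|L_a(a+\ii)|\le CE(a+\ii)$.

For (c), let $s_0$ minimize $\beta$ on $S\cap J$. For any other $s\in S\cap J$, apply \eqref{eq:newton} with $z=s+\ii$, $\zeta_1=s$ and $\zeta_2=s_0$.
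\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:mono}]
After a translation, $J=[-r,r]$, and we may assume that $r$ is large. Let $R$ be the set of nodes in $J$ at which $w'<w$. Each of $\sigma(J),\sigma'(J),\rho(J)$ differs from the corresponding number of nodes in $J$ by at most $1$. So it suffices to prove
\begin{equation}\label{eq:count}
|A'\cap J|\le|A\cap J|+|R|+Cr^{2/3}.
\end{equation}
Let $A_+=\{a\in A\cap J:w(a)>0\}$. Let $Y$ be the set of $t\in A'\setminus R$ with $w(t)>0$ and $|t|\le r-r^{2/3}$. All zeros of $w$ lie in $A$, so \eqref{eq:count} follows if $|Y|\le|A_+|+q$, where $q=\lceil r^{2/3}\rceil$.

For $t\in Y$ let $H_t$ be $w(t)$ times the Lagrange polynomial of $t$ with respect to $A'$. Then $|H_t|\le2w'\le2w$ on $T$, and the matrix $(H_t(s)/w(s))_{s,t\in Y}$ is the identity. We expand $H_t$ with respect to $A$, and approximate the distant terms as in the fast multipole method \cite{GR}:
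\[
H_t(s)=\sum_{a\in A_+}H_t(a)L_a(s)+\sum_{a\in A\setminus J}H_t(a)L_a(s)\Big(1-\frac{s^q}{a^q}\Big)+\sum_{a\in A\setminus J}H_t(a)L_a(s)\frac{s^q}{a^q}.
\]
Divide by $w(s)$. The first sum gives a matrix of rank at most $|A_+|$. The second sum is $\Phi(s)$ times a polynomial in $s$ of degree less than $q$, so it gives a matrix of rank at most $q$. By \eqref{eq:swap}, the entries of the third matrix are bounded by
\[
4(1-r^{-1/3})^q\sum_{a\in A\setminus J}(r/|a|)^q\le Cr\exp(-r^{1/3}).
\]
As $|Y|\le2r+1$, this matrix has norm less than $1$. The sum of the first two matrices is therefore invertible, and $|Y|\le|A_+|+q$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:pot}]
The measure $\sigma'-\sigma$ has compact support, total mass zero and density in $[-1,1]$. So $V$ is continuous, $V(\bar z)=V(z)$, $V(z)\to0$ at infinity, and $|\partial_yV(x+\ii y)|\le\pi$ for $y\ne0$.

For $\operatorname{Im}z\ge1$, the average of $\log|z-\cdot|$ with respect to $\chi_t$ differs from $\log|z-t|$ by $O(|z-t|^{-2})$. Hence
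\[
\sum_{a\in A}\log|z-a|-\sum_{a\in A'}\log|z-a|=\sum_{s\in S'}\log|z-s|-\sum_{s\in S}\log|z-s|=V(z)+O(1).
\]
Apply Lemma \ref{lem:env}(a) to both states, with $\zeta=x_0+\ii$. This gives
\[
0\le\log\frac{E(z)}{E'(z)}=v(z)+O(\log(2+|z-x_0|)),\qquad\operatorname{Im}z\ge1 .
\]
Part (a) follows from the symmetry of $V$ and the bound on $\partial_yV$.

Let $\mathcal P_y$ denote the Poisson integral at height $y>0$. As $v$ is bounded and harmonic in the upper half-plane, (a) gives
\begin{equation}\label{eq:poisson}
\mathcal P_yu(x)=v(x+\ii y)+O(\log(2+|x-x_0|+y)).
\end{equation}
Taking $x_0=x$ shows that $|\mathcal P_yu(x)-u(x)|\le Cy$ for all $x$ and all $y\ge1$. For $y=|x-x_0|+1$ the Poisson kernels at $x$ and at $x_0$ are comparable. Since $u\ge0$, we get $\mathcal P_yu(x)\le C\mathcal P_yu(x_0)$, and (b) follows.

By Jensen's formula, the sum of the first two terms on the right of (c) is the mean of $v$ over the circle $|z-x_0|=r$. On this circle $v\ge-C\log r$. On the arcs where $|\operatorname{Im}z|\ge r/2$, \eqref{eq:poisson} gives $v\ge\frac cr\int_{x_0-r}^{x_0+r}u\,dx-C\log r$. This proves (c).

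Finally, let $s\in S\cap J$ be non-exceptional in Lemma \ref{lem:env}(c), and suppose that $w'(s)=w(s)$. By Lemma \ref{lem:env}(b) for $w'$ we have $E(s+\ii)\le C(1+|J|)E'(s+\ii)$. Under the hypothesis of (d) this is impossible, so the weight is lowered at all nodes of $S\cap J$ but one. Nodes outside $J$ contribute at most $1$ to $\sigma(J)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:leak}]
We have $\varphi_W=\int_0^{1/M}{\bf 1}\{\varphi_W>s\}\,ds$, and each of these level sets is an interval in $W$. Lemma \ref{lem:mono} thus gives $\av{\nu}{W}\ge-CM^{-1/3}$, which is \eqref{eq:leak1}.

For \eqref{eq:leak2}, put
\[
\psi(x)=\frac1{2\pi^2}\int_\R\frac{2\varphi(x)-\varphi(x+s)-\varphi(x-s)}{s^2}\,ds .
\]
Since $\varphi$ has a Lipschitz derivative, $\psi$ is continuous and $|\psi(x)|\le C(1+x^2)^{-1}$. It is strictly negative wherever $\varphi$ vanishes, including at $0$ and $3$. Hence $\psi\le0$ outside $[2a_0,3-2a_0]$, for a small absolute constant $a_0$. The Fourier transform of $\psi$ is $|\xi|\widehat\varphi(\xi)/\pi$, so $\int\psi=0$. The Fourier transform of $V|_\R$ is $\pi|\xi|^{-1}$ times that of $\sigma-\sigma'$. By Plancherel's theorem,
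\[
\Lambda(W)=M^{-2}\int\psi\Big(\frac{x-x_0}M\Big)v(x)\,dx .
\]
By Lemma \ref{lem:pot}(a), replacing $v$ by $u$ costs $O(M^{-1}\log M)$. Since $u\ge0$, we may then discard the part of the integral outside $W^\circ$.
\end{proof}

In the next four proofs, $p_0$ is taken large enough for each comparison between powers of $p$.

\begin{proof}[\bf Proof of Lemma \ref{lem:amp}]
By \eqref{eq:balance} and the hypothesis,
\begin{equation}\label{eq:lower}
\Lambda(W)\ge\av{\rho}{W}/(2p)>0 .
\end{equation}
Write $W=[x_0,x_0+3M]$ and $W^+=x_0+M[a_0,3-a_0]$. Let $\Delta=CM^{2/3}$, so that $\nu(J)\ge-\Delta$ for every interval $J\subset W$. For nested intervals $J_1\subset J_2\subset W$ we then have $\nu(J_1)\le\nu(J_2)+2\Delta$. The level sets $\{\varphi_W>s\}$ contain $W^+$ for $s<c/M$, and $\av{\nu}{W}=\av{\rho}{W}-\Lambda(W)\le\av{\rho}{W}$. Integration over $s$ therefore gives
\begin{equation}\label{eq:nu}
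\nu(W^+)\le CM\av{\rho}{W}+C\Delta .
\end{equation}

Cover $W^\circ$ by at most $4/\varepsilon$ consecutive intervals $I$ of length $r=\varepsilon M$, each meeting $W^\circ$. Their concentric triples $3I$ lie in $W^+$. The triples fall into three families, each of which tiles an interval. So $\sum_I\nu(3I)\le3\nu(W^+)+6\Delta$.

Suppose that every $I$ contains a point $x_I$ with $u(x_I)\le\theta^2M$. For $0<s\le r$,
\[
(\sigma'-\sigma)([x_I-s,x_I+s])\le\min\big(2s,\ \nu(3I)+2\Delta\big),
\]
and $\nu(3I)+2\Delta\ge0$. Apply Lemma \ref{lem:pot}(c) at $x_I$, using the first bound for $s\le\theta^2M$ and the second for larger $s$. This gives
\[
\frac cr\int_Iu\,dx\le3\theta^2M+2\log(1/\theta)\big(\nu(3I)+2\Delta\big)+C\log M .
\]
Sum over $I$, and use \eqref{eq:nu} and \eqref{eq:leak2}:
\[
\Lambda(W)\le C\varepsilon\log(1/\theta)\av{\rho}{W}+C\theta^2+C\log(1/\theta)M^{-1/3}\le\frac{\av{\rho}{W}}{4p}+C\theta^2 .
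\]
Together with \eqref{eq:lower}, this contradicts $\av{\rho}{W}\ge\theta$.

Thus $u>\theta^2M$ throughout some $I$. By Lemma \ref{lem:pot}(d) and thickness, $\rho(I)\ge c\varepsilon M/p$. As $I\subset W^+$, we get $\av{\rho}{W}\ge cp^{-3}$. Now \eqref{eq:lower} gives $\Lambda(W)\ge cp^{-4}$, and \eqref{eq:leak2} gives $\max_Wu\ge cp^{-4}M\ge\kappa M$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:spread}]
Choose $x_1\in W$ with $u(x_1)\ge\kappa M/2$. By Lemma \ref{lem:pot}(b),
\begin{equation}\label{eq:wide}
u(x)\ge c\kappa M\qquad\text{for }|x-x_1|\le c\kappa M .
\end{equation}

(a) This range contains an interval $I\subset W$ of length $c\kappa M$ at distance at least $c\kappa M$ from the ends of $W$. On $I$ we have $\varphi_W\ge c\kappa^2/M$. By Lemma \ref{lem:pot}(d) and thickness, $\rho(I)\ge c\kappa M/p$. Hence $\av{\rho}{W}\ge c\kappa^3/p\ge\kappa^4$.

(b) Let $a<b$ be the endpoints of the component of $\{x\in W:u(x)>2\eta M\}$ that contains $x_1$. By \eqref{eq:wide}, its length $l=b-a$ is at least $c\kappa M$. Let $I$ be the middle half of $(a,b)$, and let $\sigma_I$ be the restriction of $\sigma$ to $I$. By thickness, $\sigma_I$ has mass at least $l/(24p)$. Let $v$ be as in Lemma \ref{lem:pot}, normalized at $x_1$.

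We first locate the nodes of $S'$. By Lemma \ref{lem:env}(b),(c) for $w'$, for all $s\in S'\cap(a,b)$ but one, the pair $(s,w'(s))$ has depth $u(s)+O(\log M)\ge\eta M$. Since $W$ is quiet, all but $\eta M$ of these pairs have depth greater than $M$. For the corresponding nodes $u(s)\ge M/2$, so $u\ge cM$ on $[s-\frac12,s+\frac12]$ by Lemma \ref{lem:pot}(b). The restriction of $\sigma'$ to $(a,b)$ is therefore a sum $\sigma_1+\sigma_2$ of positive measures, where $\sigma_1$ has mass at most $2\eta M$, and $\sigma_2$ is carried by a compact set $Y\subset[a,b]$ on which $v\ge c_1M$. Here $c_1>0$ is absolute.

Let $\Omega=(\C\setminus\R)\cup(a,b)$. The function $\zeta(z)=\sqrt{(z-a)/(b-z)}$ maps $\Omega$ conformally onto the right half-plane. So the Green function of $\Omega$ with pole $t\in(a,b)$ is
\[
\mathcal G(z,t)=\log\Big|\frac{\zeta(z)+\zeta(t)}{\zeta(z)-\zeta(t)}\Big| .
\]
For $x,t\in(a,b)$ this formula gives
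\begin{equation}\label{eq:green}
\mathcal G(x,t)\le\log\frac l{|x-t|},\qquad\text{and}\qquad\mathcal G(x,t)\ge c\sqrt{\frac{\operatorname{dist}(x,\{a,b\})}l}\quad\text{if }t\in I .
\end{equation}
Write $\mathcal G\alpha$ for the Green potential of a measure $\alpha$. The function $\mathcal G\sigma_I$ is bounded, tends to $0$ on $\partial\Omega$, and is at most $CM$ on $(a,b)$. Fix an absolute $c_2\in(0,1]$ such that $c_2\mathcal G\sigma_I\le c_1M$ on $(a,b)$. Consider
\[
\Psi(z)=v(z)-c_2\mathcal G\sigma_I(z)+\mathcal G\sigma_1(z)+C_2\log\big|M+\sqrt{(z-a)(b-z)}\big| ,
\]
where the root has positive real part in $\Omega$. The last logarithm is harmonic in $\Omega$ and is at least $\frac12\log(2+|z-x_1|)$. In $\Omega$, the Laplacian of $\Psi$ is $2\pi(\sigma'-\sigma+c_2\sigma_I-\sigma_1)\le2\pi\sigma_2$. So $\Psi$ is superharmonic in $\Omega\setminus Y$.

We have $\Psi\ge0$ on $Y\cap\Omega$. If the absolute constant $C_2$ is large, Lemma \ref{lem:pot}(a) shows that $\liminf\Psi\ge0$ on $\partial\Omega$ and at infinity. By the minimum principle, $\Psi\ge0$ in $\Omega$. Since $\sigma_1$ has density at most $1$, \eqref{eq:green} gives $\mathcal G\sigma_1\le C\eta M\log(1/\eta)$ on $(a,b)$. This also absorbs the terms of order $\log M$, and we obtain
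\begin{equation}\label{eq:hopf}
u(x)\ge\frac{cl}p\sqrt{\frac{\operatorname{dist}(x,\{a,b\})}l}-C\eta M\log(1/\eta),\qquad a<x<b .
\end{equation}

Suppose that $b$ is an interior point of $W$, so that $u(b)=2\eta M$. At $x=b-p^{-3}l$, Lemma \ref{lem:pot}(b) gives $u(x)\le C(\eta M+p^{-3}l)$. Comparison with \eqref{eq:hopf} yields
\[
cp^{-5/2}l\le Cp^{-3}l+Cp^{-10}M\log p ,
\]
which is impossible because $l\ge cp^{-5}M$. The same argument applies to $a$. Hence $[a,b]=W$, and \eqref{eq:hopf} at the midpoint gives $u\ge cM/p\ge\kappa M$ there.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:progress}]
We may assume that the zero state is never reached.

\emph{Regular windows.} Call a window \emph{regular} if all its descendants of generation $K$ have $X\ge-\kappa^4/2$. By \eqref{eq:refine}, the same bound then holds in all generations from $0$ to $K$.

A regular window and its children are thick. Indeed, let $U$ be one of these windows, of scale $M$, and put $M_1=2^{1-K}M\le\kappa^2M/8$. Each descendant $U_1$ of $U$ of scale $M_1$ has $X(U_1)\ge-\frac12$, and so $\sigma(U_1)\ge M_1/(2p)$. An interval $I\subset U$ of length at least $8M_1$ contains at least $|I|/(6M_1)$ non-overlapping such descendants.

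\emph{Choice of a chain.} Let $W_0=W$, and let $W_{j+1}$ be a random child of $W_j$. By \eqref{eq:refine}, $X(W_j)$ is a martingale and $\mathbb E\varphi_{W_j}=\varphi_W$. Let $g$ be the first index at which $W_g$ is not regular or has scale at most $M_0$. This is a bounded stopping time, so $\mathbb EX(W_g)\ge-\theta/4$. Since $X\le p$,
\begin{equation}\label{eq:prob}
\mathbb P\big(X(W_g)\ge-\theta/2\big)\ge\theta/(8p).
\end{equation}

Suppose that a window $U$ of scale $M>M_0$ is not quiet. The nodes of $U$ within distance $\eta M/(8m)$ of its ends carry at most $\eta M/2$ pairs. Hence the sum of $\varphi_U(t)$ over the pairs $(t,h)$ of depth in $[\eta M,M]$ is at least $c\eta^3/m^2\ge\eta^4$. The scale of $W_j$ is not random, and a given pair has its depth in this range for at most $1+\log_2(1/\eta)$ values of $j$. The sum of $\varphi_W(t)$ over all pairs is at most $4m$. So the expected number of windows $W_j$ that have scale greater than $M_0$ and are not quiet is at most
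\[
4m\big(1+\log_2(1/\eta)\big)\eta^{-4}\le\eta^{-5}.
\]
By \eqref{eq:prob} and Markov's inequality, we can fix a chain $W_0,\ldots,W_g$ with $X(W_g)\ge-\theta/2$ in which at most $16p\theta^{-1}\eta^{-5}\le p^{137}$ of the windows $W_0,\ldots,W_{g-1}$ are not quiet. The scale of $W_g$ exceeds $M_0/2$.

\emph{The bottom of the chain.} We first achieve $\av{\rho}{W_g}\ge\theta$. If $W_g$ has scale at most $M_0$, we add all nodes within distance $\frac12$ of it as seeds. There are at most $3M_0+2$ of them. Since $w>0$ on $S$, we then have $\av{\rho}{W_g}\ge\av{\sigma}{W_g}\ge1/(2p)\ge\theta$.

Otherwise $W_g$ is not regular. One of its descendants of generation $K$ has $X<-\kappa^4/2$ and has probability at least $8^{-K}\ge c\kappa^6$. The average of $X$ over this generation is at least $-\theta/2$. So another descendant $U$ of this generation has $X(U)\ge c\kappa^{10}$. The scale of $U$ is at least $\theta^{-6}$. Apply $\mathcal Q(\lambda,n)$ to $U$. By \eqref{eq:balance} and \eqref{eq:leak1},
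\[
\av{\rho}{U}\ge X(U)/p-C\theta^2\ge c\kappa^{10}/p,\qquad\text{so}\qquad\av{\rho}{W_g}\ge8^{-K}\av{\rho}{U}\ge c\kappa^{16}/p\ge\theta .
\]

If $g=0$ we are done. If $g\ge1$, then $W_g$ is thick, being a child of a regular window. Apply $\mathcal Q(\lambda,n)$ to $W_g$. Since $\rho$ can only grow, Lemma \ref{lem:amp} shows that $W_g$ is now dented.

\emph{Going up.} Let $j<g$, and suppose that $W_{j+1}$ is dented. Then $W_j$ satisfies the hypotheses of Lemma \ref{lem:spread}. If $W_j$ is quiet, it is already dented. If not, we have $\av{\rho}{W_j}\ge\kappa^4\ge\max(\theta,-2X(W_j))$. We then apply $\mathcal Q(\lambda,n)$ to $W_j$, after which it is dented by Lemma \ref{lem:amp}.

In the end $W$ is dented, and $\av{\rho}{W}\ge\kappa^4\ge\theta$ by Lemma \ref{lem:spread}(a). We have added at most $(p^{137}+2)n+3M_0+2\le p^{600}(n+1)$ seeds.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:main}]
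Since $\av{\sigma}{W}\le1$, the statement $\mathcal Q(1,0)$ holds. Let $1\le\lambda\le p$. We claim that $\mathcal Q(\lambda,n)$ implies $\mathcal Q(\lambda+\theta/4,n_1)$ with $n_1+1\le p^{700}(n+1)$.

If $W$ has scale at most $M_0$, add all nodes within distance $\frac12$ of it. These nodes then have weight zero and are not redundant, so $\av{\sigma}{W}=0$ and the surplus is negative.

Otherwise, as long as the current state is nonzero and has $X_{\lambda+\theta/4}(W)>0$, it has $X_\lambda(W)\ge-\theta/4$. We apply Lemma \ref{lem:progress}, with the current state as the initial state. This either reaches the zero state or lowers $\av{\mu}{W}$ by at least $\theta$. Since $0\le\av{\mu}{W}\le m$, there are at most $m/\theta+1$ such rounds. The claim follows.

After at most $4p/\theta=4p^{86}$ steps we reach some $\lambda\ge p$, with $n\le\exp(2800\,p^{86}\log p)\le\exp(p^{87})$. Apply $\mathcal Q(\lambda,n)$ to $W_*$, starting from the empty set. If the resulting state is nonzero, then $p\av{\sigma}{W_*}\le\av{\mu}{W_*}+1\le m+1$.
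\end{proof}

\subsection{Proofs of the theorems and corollaries}

In this part $m=\ell(\ell-1)/2$.

\begin{proof}[\bf Proof of Theorems \ref{thm:sign} and \ref{thm:lists}]
Put $\vartheta_j=\omega_j-\pi+\pi/N\in(-\pi,\pi)$ and $t_j=(N/\pi)\tan(\vartheta_j/2)$. These nodes are at mutual distances at least $1$. Under A1, $F_j$ is a fixed power of $e^{\ii\omega_j}$ times a polynomial of degree at most $\tau$ in
\[
e^{\ii\vartheta_j}=\frac{1+\ii\pi t_j/N}{1-\ii\pi t_j/N}.
\]
So there are constants $\gamma_j\ne0$ such that A1 holds if and only if $F_j=\gamma_jH(t_j)$ for a complex polynomial $H$ of degree less than $k=\tau+1$. Let $D_{t_j}$ be the set of nonzero distances between elements of $\gamma_j^{-1}Z_j$. It has at most $m$ elements.

At most $\delta N/2$ indices have $|\vartheta_j|>\pi(1-\delta/4)$. The other nodes satisfy $|t_j|\le N/\delta$, and there are at least $k+\delta N/2$ of them. For any nonzero state, at least $\delta N/2$ of them are redundant. Let $W_*$ be the window whose middle third is $[-N/\delta-\frac12,N/\delta+\frac12]$. Its scale is at most $3N/\delta$, so every nonzero state has $\av{\sigma}{W_*}\ge\delta^2/12$. Proposition \ref{prop:main} with $p=\max(p_0,13(m+1)/\delta^2)$ therefore gives a set $G$ with $w_G=0$ and $|G|\le\exp(p^{87})\le n(\delta,\ell)$.

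Suppose that two solutions agree on $G$, and let $H$ be the difference of their polynomials. Then $|H|$, restricted to the nodes, is a state that vanishes on $G$. Hence $|H|\le w_G=0$ on the nodes, and the solutions are equal.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:cont}]
Suppose that we have finitely many distinct such functions $g_i$, more than $\ell^{n(\delta,\ell)}$ in number. We may assume that $|g_i|\le1$ on $\R$. By Carlson's theorem, any two of them differ at some integer, and we fix one such integer for each pair. Let $b=\lceil C_*/\delta^2\rceil$, where the absolute constant $C_*$ is chosen below. Let $d$ be an integer that is large in terms of $b$ and the functions $g_i$. The constants $c$ and $C$ do not depend on $C_*$.

\emph{A polynomial model.} For $j\in\Z$ put
\[
y_i(j)=(-1)^jg_i(j)q(j),\qquad q(x)=\Big(\frac{\sin(\delta x/d)}{\delta x/d}\Big)^{2d}.
\]
If $P$ is a polynomial of degree less than $d$, then $g_iqP$ is $O(x^{-2})$ on $\R$ and has exponential type less than $\pi$. By Poisson summation, $\sum_jy_i(j)P(j)=0$.

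Let $T=\Z\cap[-8bd,8bd]$ and $T_1=\{4bd+4br:1\le r\le d\}$. The Lagrange polynomials $P_t$ of $T_1$ satisfy $|P_t(j)|\le(e|j|/(bd))^{d}$ for integers $j\notin T$. Define $h_i=y_i$ on $T\setminus T_1$, and
\[
h_i(t)=y_i(t)+\sum_{j\in\Z\setminus T}y_i(j)P_t(j),\qquad t\in T_1 .
\]
Then
\begin{equation}\label{eq:moments}
\sum_{t\in T}h_i(t)P(t)=0\quad(\deg P<d),\qquad|h_i(t)|\le\Big(\frac{Cd}{\delta|t|}\Big)^{2d}\quad(t\ne0).
\end{equation}
To check the second bound on $T_1$, note that the term with index $j$ is at most $(d/(\delta t))^{2d}(8e)^d(8bd/|j|)^d$, and that the sum of $(8bd/|j|)^d$ over $j\notin T$ is at most $Cbd\le2^d$.

Put $\Pi_t=\prod_{s\in T\setminus\{t\}}(t-s)$ and $k=|T|-d$. The vectors on $T$ that annihilate all polynomials of degree less than $d$ are exactly the vectors $(H(t)/\Pi_t)$ with $\deg H<k$. So $h_i(t)=H_i(t)/\Pi_t$ for such polynomials $H_i$. Let $D_t$ be the set of nonzero distances between the numbers $H_i(t)$. It is finite, and it has at most $m$ elements if $t\notin T_1$.

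Apply Proposition \ref{prop:main} with $W_*=[-3bd,3bd]$ and $p=\max(p_0,5b(m+1))$. The resulting set $G$ is disjoint from $T_1$ and has at most $n(\delta,\ell)$ elements. So two of the functions, say $g_1$ and $g_2$, agree on $G$. As in the previous proof, $w=w_G\ge|H_1-H_2|$ on $T$. Put $h=h_1-h_2$, and let $j_0$ be the integer fixed for this pair. Since $q(j_0)\to1$ as $d\to\infty$, we have $|h(j_0)|\ge2^{-d}$. In particular $w\ne0$, and hence
\begin{equation}\label{eq:sparse}
\av{\sigma}{W_*}\le1/(5b).
\end{equation}

\emph{Location of the redundant nodes.} The set $S$ has $d$ elements. Let $s$ be one of largest modulus, and put
\[
P_1(x)=\prod_{t\in S\setminus\{s\}}(x-t),\qquad Y=\frac{w(s)|P_1(s)|}{|\Pi_s|}.
\]
Since $w(s)\in D_s$, \eqref{eq:moments} gives $Y\le(Cd^2/(\delta^2|s|))^d$.

For $a\in A$ we have $|L_a(s)|=|\Pi_sP_1(a)|/|\Pi_aP_1(s)|$. So \eqref{eq:swap} shows that $|h(t)P_1(t)|\le2Y$ for all $t\in T$. If $P_1(j_0)\ne0$, put $P=P_1$. Otherwise put $P=P_1/(x-j_0)$; then $|P|\le|P_1|$ on $T\setminus\{j_0\}$, and \eqref{eq:moments} expresses $h(j_0)P(j_0)$ through the other nodes. In both cases $|h(j_0)P(j_0)|\le2|T|Y$.

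The polynomial $P$ is monic, of degree at least $d-2$, and its roots are distinct integers other than $j_0$. Hence $|P(j_0)|\ge(\lfloor(d-2)/2\rfloor!)^2$, and so $Y\ge(cd)^d$. The two bounds on $Y$ give $|s|\le Cd/\delta^2$.

Choose $C_*$ so that this implies $|s|+1\le bd$. Then all of $\sigma$, which has mass $d$, lies in the middle third of $W_*$, where $\varphi_{W_*}\ge1/(4bd)$. This contradicts \eqref{eq:sparse}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:algo}]
We use the notation of the proof of Theorem \ref{thm:lists}.

\emph{Correctness.} Pruning never deletes a value taken by a solution that lies in the current lists. Suppose that it ends with nonempty lists $Z_j$, and put $w(t_j)=\operatorname{diam}(Z_j)/|\gamma_j|$. Fix $j$. Two values in $Z_j$ at maximal distance are attained by two points of the relaxation. Their difference corresponds to a polynomial $H$ with $|H|\le w$ on the nodes and $|H(t_j)|=w(t_j)$. So $w$ is a state. It vanishes on $G$, and hence it is zero. All lists are thus singletons, and they form a solution because the relaxation is feasible. Step 2 uses $O(\ell^{|G|}\ell^2N^2)$ linear programs.

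\emph{The cost of step 1.} The proof of Proposition \ref{prop:main} is a recursion of depth at most $4p^{86}$, in which each call makes at most $p^{700}$ calls to the level below. Between calls it requires the following computations.

To find $w_G$, start from $w=0$ on $G$ and $w(t)=\max(D_t\cup\{0\})$ elsewhere. While some node has $E(t)<w(t)$, lower $w(t)$ to the next element of $D_t\cup\{0\}$. Every state that vanishes on $G$ remains below $w$, so the result is $w_G$. This takes $O(mN^2)$ linear programs. The depths take $2N$ more.

To find $S$, perform the exchanges of Section \ref{sec:states}. The initial set maximizes the second factor of \eqref{eq:vol}. The first factor lies between $1$ and $N^{N^2}$, because the set of nodes has diameter at most $N^2$. So there are $O(N^2\log N)$ exchanges.

There are $O(N/\delta)$ windows of scale at least $1$, and no others are needed. We compute their surpluses and decide which of those of scale greater than $M_0$ are regular or quiet. A chain as in Lemma \ref{lem:progress}, with the fewest windows that are not quiet, is then found by a shortest path computation. The stated bounds follow.
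\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:holo}]
Each $F_j$ lies on two circles with the distinct centers $0$ and $-R_j$. They have at most two common points. Apply Theorems \ref{thm:lists} and \ref{thm:algo} with $\ell=2$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:2d}]
Every row and every column of such an array satisfies A1, so each has at most $L=2^{n(\delta)}$ candidates. Two different candidates for a column differ in at least $\delta N$ entries. Choose $r=\lceil\delta^{-1}\log(L^2/\delta)\rceil$ rows independently and uniformly. The probability that they fail to distinguish the candidates for a given column is at most $L^2(1-\delta)^r\le\delta$. So some choice of $r$ rows distinguishes the candidates in at least $(1-\delta)N\ge\tau+1$ columns. Two arrays that agree on these rows agree on these columns, and therefore everywhere. Hence there are at most $L^r$ arrays.
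\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:extra}]
By Theorem \ref{thm:cont}, only finitely many functions $g_1$ in the class have the same magnitudes as $g$ on $\Z$. For $g_1\ne\pm g$, the entire function $g_1^2-g^2$ is not identically zero, so its zeros form a discrete set. Take the union of these finitely many sets.
\end{proof}

\end{document}
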